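\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\RS}{\textsc{ReshufflE}}
\newcommand{\eq}{\mathit{eq}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Dm}{\Diamond}

\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Non-monotonic Reasoning with Reshuffled Embeddings at Fixed Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\RS} is a knowledge graph embedding model whose entity embeddings are computed by a randomly initialised Graph Neural Network (GNN). It has been analysed as a monotonic reasoner with 0/1 matrices. In practice, its matrices are softmax outputs and its GNN is stopped after a few layers, converged or not. We ask which triples are captured in that case, and give an exact answer. At fixed depth, {\RS} is non-monotonic. With 0/1 matrices it expresses precisely the guarded sets of path dependencies, which include rules with exceptions. With fractional matrices it expresses precisely the guarded sets of tree dependencies. We also identify the monotonic fragment, and the sets of closed path rules for which the GNN can perform bounded inference. Finally, deciding whether a model is monotonic, or ever makes a prediction, is possible for 0/1 matrices at every depth, but undecidable for softmax matrices from two layers onwards.
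\end{abstract}

\section{Introduction}
Region-based knowledge graph (KG) embeddings represent relations as geometric regions, so that one can state precisely which triples and rules a model captures. In {\RS} \citep{PSS}, each entity $e$ has a matrix $\mathbf Z_e$, each relation $r$ has a matrix $\mathbf B_r$, and $(a,r,b)$ is captured if $\mathbf B_r\mathbf Z_a\preceq\mathbf Z_b$ holds entry by entry. A GNN computes the entity matrices by propagating random initial values along the edges of the KG. \citet{PSS} show that embeddings which capture all input triples can faithfully capture large classes of closed path rules. They conclude that the model cannot revise its conclusions when further evidence arrives, and name provably non-monotonic (or probabilistic) models as an open challenge.

However, the GNN captures all input triples only once it has converged, whereas their experiments stop it after three to five layers. The experiments also replace the 0/1 matrices of the analysis by softmax outputs. In this paper we ask: \emph{what does {\RS} compute when it is stopped after a fixed number of layers?}

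One might expect a truncated form of forward chaining. But the inequality compares two embeddings that are both still growing. It fails if $a$ has received information in the last layers which has not reached $b$. Capturing a triple is therefore a universally quantified statement about the neighbourhood of $a$, and new triples can falsify it.

Our main result, Proposition~\ref{pMain}, characterises these statements exactly, for 0/1 matrices, for fractional matrices and for softmax matrices. It shows that the unmodified architecture provably carries out a form of non-monotonic reasoning, and that fractional weights add logical power. We use the characterisation to extract the predictions that are never retracted (Proposition~\ref{pStable}). We then determine when a fixed-depth GNN can perform bounded inference (Proposition~\ref{pBounded}), and at which depth verification becomes undecidable (Proposition~\ref{pVerify}).

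\section{Related Work}
\paragraph{Region-based Models}
Following \citet{GS}, the expressivity of region-based models has been studied in terms of the rules that the regions satisfy \citep{BoxE,CS}. Such rules constrain all entity embeddings alike, so the resulting inferences are monotonic. For a GNN of fixed depth, the closest result is Proposition~7 of \citet{PSS}. It excludes false positives for certain 0/1 models, but does not say which triples are captured.

\paragraph{Logic and GNNs}
GNNs with max aggregation and no random features correspond to modal logic \citep{SL}, and their non-emptiness problem is decidable for ReLU activations \citep[see][]{KL}. Undecidability is known for sum aggregation \citep{BLT}. Monotonic GNNs correspond to tree-like Datalog \citep{TC}. \citet{MTC} extract equivalent programs when a monotonic scoring function is added. They exclude distance-based scoring functions, observing that these are not monotonic. The score of {\RS} falls outside their framework for the same reason.

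Random features make GNNs universal on graphs of bounded size \citep{RNI}. Closest to our uniform setting, \citet{SBGC} give logical upper and lower bounds for max-aggregation GNNs with node identifiers. They require the same answer for all choices of identifiers, whereas {\RS} takes a conjunction over initialisations. Propagating random values to summarise reachability sets is an idea of \citet{Cohen}.

\paragraph{Dependencies}
Our path dependencies are variants of the path constraints of \citet{AV} and \citet{BFW}. Tree dependencies extend strictly positive modal implications \citep{KKTWZ} with disjunctive heads and a second evaluation point. Their first-order reading comes from the minimal valuation argument of \citet{Sahl}. Our undecidability proof uses a spy point in the style of \citet{BS}.

\section{Problem Setting}
\paragraph{Preliminaries}
Let $\Sigma$ be a finite set of relations and $\Sigma_{\eq}=\Sigma\cup\{\eq\}$. A KG over a finite set of entities $\E$ is a set $\G\subseteq\E\times\Sigma_{\eq}\times\E$ whose $\eq$-triples are exactly the loops $(e,\eq,e)$. The implementation of {\RS} uses KGs \emph{with inverses}: the relations in $\Sigma$ come in pairs $s,\bar s$, and $(e,s,f)\in\G$ iff $(f,\bar s,e)\in\G$. Unless stated otherwise, our results hold both with and without inverses. We write $N_d(f)$ for the set of entities with a path of at most $d$ edges to $f$.

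\paragraph{Models}
A \emph{model} consists of a number of layers $m\geq1$ and $\ell\times\ell$ matrices $\mathbf B_s$, one for each $s\in\Sigma_{\eq}$ and one for the target relation $r$. We call it
\begin{itemize}
\item \emph{soft} if all entries are non-negative and all row sums are at most 1;
\item \emph{hard} if it is soft and all entries are 0 or 1;
\item a \emph{softmax model} if all entries are positive and all row sums are below 1.
\end{itemize}
\citet{PSS} analyse hard models and train softmax models. Soft models are the limits of softmax models. We refer to the indices $1,\dots,\ell$ as \emph{gates}, and to a non-zero entry $\mathbf B_s(i,j)$ as an \emph{$s$-wire} from $j$ to $i$ with that weight.

The $k$ columns of the entity matrices evolve independently, so we describe a single one. An \emph{initialisation} $\xi$ gives each entity a vector of bits $\xi_e\in\{0,1\}^\ell$. The GNN computes $\mathbf z^{(0)}_e=\xi_e$ and
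\begin{equation}\label{eGNN}
\mathbf z_f^{(t+1)}=\max\big(\{\mathbf z_f^{(t)}\}\cup\{\mathbf B_s\mathbf z_e^{(t)}\mid(e,s,f)\in\G\}\big).
\end{equation}

\begin{definition}
A model \emph{predicts} $(a,r,b)$ on $\G$ if $\mathbf B_r\mathbf z_a^{(m)}\preceq\mathbf z_b^{(m)}$ for every initialisation.
\end{definition}

A predicted triple is always captured, i.e.\ it receives the maximal score. If the bits are fair coins, as in the implementation, every other triple is captured with a probability that tends to 0 as $k$ grows. With biased coins, polynomially many columns suffice for a fixed model.

\begin{proposition}
Let $w=1$ for a hard model and $w=\ell^{m+1}$ for any other soft model. Let each bit be 1 independently with probability $q=1/(2\ell|\E|)$. If $k\geq2q^{-w}\ln(1/\varepsilon)$, a triple that is not predicted is captured with probability at most $\varepsilon$.
\end{proposition}
\begin{proof}
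By induction, each value $\mathbf z^{(t)}_e(i)$ is still attained if only some $\ell^t$ of the 1-bits are kept, or a single one in a hard model. Switching bits off cannot increase $\mathbf z_b^{(m)}$. Hence some violating initialisation has at most $w$ ones. A column equals it with probability at least $q^w(1-q)^{\ell|\E|}\geq q^w/2$.
\end{proof}

\paragraph{Link Predictors}
Except in Section~\ref{sBounded}, we assume $r\notin\Sigma$, so the target is defined in terms of the input relations.

\begin{definition}
The \emph{predictor} of a model is the set of all $(\G,a,b)$ with $a\neq b$ such that $(a,r,b)$ is predicted on $\G$. It is \emph{monotonic} if it is closed under adding entities and triples to $\G$.
\end{definition}

\begin{example}\label{xJob}
Read $(a,p,b)$ as ``job $a$ has applicant $b$'', $(e,u,a)$ as ``skill $e$ is needed for $a$'', and $(e,v,b)$ as ``$e$ is a skill of $b$''. Consider the hard model with a $u$-wire from 1 to 2, a $v$-wire from 1 to 3, and a $p$-wire and an $r$-wire from 2 to 3. For $m=1$, the test requires that if $\xi_a(2)$ or some $\xi_e(1)$ with $(e,u,a)\in\G$ is on, then gate 3 of $b$ has received a 1. This holds for all $\xi$ iff
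\[
p(a,b)\wedge\forall X\,\big(u(X,a)\rightarrow v(X,b)\big).
\]
Applicants are thus accepted unless they lack a required skill, and learning of a new requirement retracts the prediction. For $m=2$ the GNN has converged, and the model predicts $(a,r,b)$ whenever $p(a,b)$ holds.
\end{example}

\section{Characterising Predictors}
\paragraph{Dependencies}
\emph{Terms} are built from $\bot$ and variables using $\wedge$, $\vee$ and $\Dm_s$ for $s\in\Sigma$. A \emph{valuation} $V$ maps variables to sets of entities. It extends to terms by reading $\bot,\wedge,\vee$ as $\emptyset,\cap,\cup$ and setting
\[
V(\Dm_sC)=\{f\mid(e,s,f)\in\G\text{ for some }e\in V(C)\}.
\]
The \emph{depth} of a term is its nesting depth of diamonds. An \emph{implication} $D\Rightarrow C$ holds for $(a,b)$ if, for every valuation, $a\in V(D)$ implies $b\in V(C)$.

\begin{definition}
A \emph{tree dependency} is an implication $T\Rightarrow C$ where $T$ contains no $\bot$, no $\vee$ and no repeated variable, and every variable of $C$ occurs in $T$. It is a \emph{path dependency} if it contains no $\wedge$, and a \emph{guard} if $T$ is a variable. A finite set of dependencies is \emph{guarded} if it is empty or contains a guard.
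\end{definition}

A set of dependencies defines the predictor consisting of all $(\G,a,b)$ with $a\neq b$ for which they all hold. In a tree dependency, the variables can be taken to range over single entities (Lemma~\ref{lSahl}). It then says that for every match of the tree $T$ at $a$, the named entities match one of finitely many trees at $b$.

\begin{example}\label{xDep}
Example~\ref{xJob} is defined by $x\Rightarrow\Dm_px$ and $\Dm_ux\Rightarrow\Dm_vx$. Replacing the latter by $\Dm_ux\Rightarrow\bot$ gives $p(a,b)\wedge\neg\exists X\,u(X,a)$. Replacing it by
\[
\Dm_ux\wedge\Dm_uy\Rightarrow\Dm_p\Dm_u(x\wedge y)
\]
expresses that $p(a,b)$ holds and $a$ has at most one $u$-predecessor. Path dependencies cannot express this, since they are unaffected by duplicating an entity other than $a$ and $b$ together with its edges.
\end{example}

\paragraph{The Characterisation}
We can now state our main result.

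\begin{proposition}\label{pMain}
A predictor is that of
\begin{enumerate}
\item a hard model iff it is defined by a guarded set of path dependencies;
\item a soft model iff it is defined by a guarded set of tree dependencies;
\item a softmax model iff it is defined by a guarded set of tree dependencies and, for some $d$, all its elements satisfy $N_d(a)\subseteq N_d(b)$.
\end{enumerate}
Moreover, for every guarded set $\Phi$ and all sufficiently large $m$, the predictor of some softmax model with $m$ layers is defined by $\Phi$ together with $N_m(a)\subseteq N_m(b)$.
\end{proposition}
\begin{proof}(Sketch)
Initialisations are valuations, maxima are disjunctions, and thresholds on weighted sums are positive Boolean combinations. This turns a model into dependencies.

Conversely, we simulate conjunction by averaging. This causes two kinds of unwanted violations: intermediate gates carry random bits of their own, and partial matches of $T$ have a positive value. We cancel both with chains of gates that let $b$ read the relevant bits. The chains are timed to deliver in the very last layer, so that $b$ receives the bits but nothing computed from them. For input bits they are also slightly damped, so that they cover all partial matches but no complete one. The guard ensures that $b$ is close enough to $a$. Appendix~\ref{aMain} gives the full proof.
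\end{proof}

By Example~\ref{xDep}, soft models are strictly more expressive than hard ones. The extra condition on softmax models is vacuous on KGs of diameter at most $m$. The characterisation also shows which negations are out of reach.

\begin{example}\label{xLimit}
No soft model expresses $p(a,b)\wedge\neg q(a,b)$. Let $\G$ have the edges $(a,p,b)$, $(a,p,c)$, $(a,q,c)$, and let $\G'$ have $(a,p,b)$, $(a,q,b)$. Suppose $T\Rightarrow C$ holds for $(a,b)$ in $\G$. A match of $T$ at $a$ in $\G'$ can be copied to $\{a,c\}$ in $\G$. The resulting match of $C$ at $b$ maps back to $\G'$ under $c\mapsto b$. So the dependency also holds in $\G'$.
\end{example}

\section{Monotonic Reasoning at Fixed Depth}
\subsection{Stable Predictions}
A guard amounts to a finite set of Datalog rules with head $r(X,Y)$. Each body is a tree directed towards $Y$ in which all leaves, and possibly other nodes, are identified with $X$. Such rules describe exactly the predictions that cannot be retracted.

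\begin{proposition}\label{pStable}
For every soft model with $\mathbf B_r\neq0$, there is a guard which holds for $(a,b)$ in $\G$ iff the model predicts $(a,r,b)$ on every $\G'\supseteq\G$. It is computable if the entries are rational. In particular, the monotonic predictors of such models are exactly those defined by a single guard.
\end{proposition}

\citet{PSS} ask whether bounded inference extends to mixtures of closed path, intersection and hierarchy rules. If the GNN itself has to predict the consequences and nothing else, the answer is negative.

\begin{example}
Consider the rule $p(X,Y)\wedge q(X,Y)\rightarrow t(X,Y)$. If we add $t(X,W)\wedge s(W,Y)\rightarrow r(X,Y)$, the entailed $r$-triples are given by the guard $x\Rightarrow\Dm_s(\Dm_tx\vee(\Dm_px\wedge\Dm_qx))$, and hence by a soft model.

Now add $s(X,U)\wedge t(U,W)\wedge s(W,Y)\rightarrow r(X,Y)$ instead. Then $(a,r,b)$ follows from $(a,s,u)$, $(u,p,w)$, $(u,q,w)$, $(w,s,b)$. It does not follow from the triples $(a,s,u_i)$, $(u_i,p,w_i)$, $(u_i,q,w_{1-i})$, $(w_i,s,b)$ with $i\in\{0,1\}$, a crossing pattern also used by \citet{GS}. By induction on terms, under $x\mapsto\{a\}$ each entity of the second KG satisfies the same terms as its counterpart in the first. So no guard, and hence no soft model, yields this monotonic predictor.
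\end{example}

\subsection{Bounded Inference}\label{sBounded}
We now use KGs without inverses, and let the predicted relations belong to $\Sigma$. Let $\Pp$ be a finite set of closed path rules
\[
s_1(X_1,X_2)\wedge\dots\wedge s_p(X_p,X_{p+1})\rightarrow s(X_1,X_{p+1})
\]
over $\Sigma$. We write $\Pp\cup\G\models(a,r,b)$ if the triple is derivable, and use $\models_n$ if it has a derivation tree with at most $n$ rule applications. For words over $\Sigma$, we write $w\leadsto w'$ if $w'$ arises from $w$ by replacing, any number of times, a head $s$ by a corresponding body $s_1\dots s_p$.

\begin{definition}
Let $Q\subseteq\Sigma$ contain all heads of $\Pp$. A model \emph{performs $n$-step inference on $Q$} if, for all $\G$ and $r\in Q$, it predicts $(a,r,b)$ whenever $\Pp\cup\G\models_n(a,r,b)$, and only if $\Pp\cup\G\models(a,r,b)$. We call $Q$ \emph{left-bounded} if there is a $\lambda\geq1$ such that $|u|<\lambda$ whenever $r\leadsto usv$ with $r\in\Sigma$ and $s\in Q$.
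\end{definition}

\begin{proposition}\label{pBounded}
For every $n\geq1$, the following are equivalent: (i) some hard model performs $n$-step inference on $Q$; (ii) some soft model does so; (iii) $Q$ is left-bounded.
\end{proposition}

For $Q=\Sigma$, the condition says that the rules entailed by $\Pp$ have bounded length. If $Q$ consists of the heads, it also covers the left-regular rule bases of \citet{PSS}. A transitivity rule violates it for every $Q$.

This does not contradict their result on bounded inference for arbitrary closed path rules. Its completeness half concerns embeddings that capture all of $\G$, while its soundness half concerns the first few layers. Proposition~\ref{pBounded} determines when soundness and bounded completeness can be had at one fixed layer.

\section{Verifying Models}
Given $\Sigma$ and models with rational entries, we may ask whether a predictor is empty, whether it is monotonic, and whether two predictors are equal. By Proposition~\ref{pStable}, the second question asks whether the extracted rules account for all predictions.

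\begin{proposition}\label{pVerify}
On KGs with inverses, these three problems are decidable for hard models, and for soft models with one layer. For every fixed $m\geq2$, all three are undecidable for softmax models with $m$ layers.
\end{proposition}
\begin{proof}(Sketch)
The decidable cases translate into two-variable and monadic first-order logic. With two layers and averaging, dependencies can enforce a tiled grid on the neighbours of $a$. See Appendix~\ref{aVerify}.
\end{proof}

\section{Conclusions}
Stopping the GNN and relaxing its matrices both change the logic of {\RS}. The first introduces universal quantification, and with it rules with exceptions. The second replaces paths by trees, at the price of undecidable verification.

Our results concern which triples receive the maximal score. They do not describe how the remaining triples are ranked, nor which dependencies are found by training. The available negation is also restricted, as Example~\ref{xLimit} shows. Finally, a full characterisation remains open when the target relation may occur in its own definition.

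\appendix

\section{Characterising Predictors}\label{aMain}
In a soft model all values lie in $[0,1]$ and are non-decreasing in $t$. We may therefore replace $\mathbf z_f^{(t)}$ by $\xi_f$ in the first argument of \eqref{eGNN}. Terms are monotone in the valuation and preserved by homomorphisms.

\begin{lemma}\label{lSahl}
A tree dependency holds iff it holds for all valuations by singletons. Every implication is equivalent to a finite set of tree dependencies of no greater depth, which are path dependencies if the implication contains no $\wedge$.
\end{lemma}
\begin{proof}
Let $a\in V(T)$. Since no variable is repeated, choosing one witness per variable gives a singleton valuation $V'\subseteq V$ with $a\in V'(T)$. As $V'(C)\subseteq V(C)$, the first claim follows.

For the second, distribute $\wedge$ and $\Dm_s$ over $\vee$ on the left, delete disjuncts containing $\bot$, and treat each remaining disjunct separately. Replace the occurrences of each variable $x$ on the left by distinct variables $x_1,\dots,x_n$. On the right, replace $x$ by $x_1\vee\dots\vee x_n$, which is $\bot$ if $n=0$. The new implication gives the old one by taking $V(x_i)=V(x)$. The old one gives the new one by taking $V(x)=\bigcup_iV(x_i)$.
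\end{proof}

\subsection{From Models to Dependencies}
\begin{lemma}\label{lUpper}
For every soft model with $m$ layers, there is a guarded set of tree dependencies of depth at most $m$ which holds for $(a,b)$ iff $(a,r,b)$ is predicted. It is computable for rational entries, and consists of path dependencies for hard models.
\end{lemma}
\begin{proof}
Let $W_0=\{0,1\}$. Let $W_{t+1}$ consist of $W_t$ and all numbers $\mathbf c\cdot\mathbf w$, where $\mathbf c$ is a row of a matrix of the model and $\mathbf w\in W_t^\ell$. These sets are finite, and all values in layer $t$ lie in $W_t$.

Identify $\xi$ with the valuation $V(x_i)=\{e\mid\xi_e(i)=1\}$. For $0<\theta\leq1$ we define terms $D_{t,i,\theta}$ and $E_{t,\mathbf c,\theta}$ which hold at $e$ iff $\mathbf z_e^{(t)}(i)\geq\theta$ and $\mathbf c\cdot\mathbf z_e^{(t)}\geq\theta$, respectively. Let $D_{0,i,\theta}=x_i$ and
\begin{align*}
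E_{t,\mathbf c,\theta}&=\bigvee_{\mathbf w\in W_t^\ell:\ \mathbf c\cdot\mathbf w\geq\theta}\ \ \bigwedge_{j:\ c_jw_j>0}D_{t,j,w_j},\\
D_{t+1,i,\theta}&=x_i\vee E_{t,\mathbf B_{\eq}(i,\cdot),\theta}\vee\bigvee_{s\in\Sigma}\Dm_sE_{t,\mathbf B_s(i,\cdot),\theta}.
\end{align*}
Correctness follows by induction, since the rows are non-negative. Each conjunction is non-empty because $\theta>0$, and has a single conjunct if the model is hard.

The triple is predicted iff $E_{m,\mathbf B_r(i,\cdot),\theta}\Rightarrow D_{m,i,\theta}$ holds for all $i$ and all positive $\theta\in W_{m+1}$. Apply Lemma~\ref{lSahl} to these implications. If $\mathbf B_r=0$, we obtain the empty set. Otherwise let $\theta=\mathbf B_r(i,j)>0$. The implications entail $x_j\Rightarrow D_{m,i,\theta}$. Lemma~\ref{lSahl} turns this into a guard, which we add.
\end{proof}

\subsection{From Dependencies to Models}
\paragraph{Circuits}
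Let $\Dm_{\eq}$ denote the identity. A \emph{circuit} is a variable or a term
\[
K=\bigvee_{s\in\Gamma}\Dm_s(K_{s,1}\wedge\dots\wedge K_{s,n_s}),
\]
where $\Gamma\subseteq\Sigma_{\eq}$, $n_s\geq1$ and the $K_{s,q}$ are circuits. There is at most one disjunct per relation, and $\Gamma=\emptyset$ gives $\bot$. The \emph{height} of a circuit is the nesting depth of this construction.

Each variable gets an \emph{input gate} without incoming wires. Each occurrence of a non-variable circuit $K$ gets its own gate, also written $K$. For $s\in\Gamma$, its row in $\mathbf B_s$ is the mean of the unit vectors of the gates $K_{s,1},\dots,K_{s,n_s}$. Unspecified rows are zero. An initialisation determines the valuation $V(x)=\{e\mid\xi_e(x)=1\}$. We call it \emph{clean} if only input gates have 1-bits.

\begin{lemma}\label{lCircuit}
Let $K$ have height $d$.
(i) If $t\geq d$ and $e\in V(K)$, then $\mathbf z_e^{(t)}(K)=1$.
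(ii) If $\xi$ is clean and $\mathbf z_e^{(t)}(K)=1$, then $e\in V(K)$.
(iii) $\mathbf z_e^{(t)}(K)$ depends only on the bits of the gates of $K$ at entities in $N_d(e)$.
\end{lemma}
\begin{proof}
By induction on $d$, using that a mean of numbers in $[0,1]$ is 1 iff all of them are 1.
\end{proof}

\paragraph{Blocks}
Consider an implication $K_1\wedge\dots\wedge K_n\Rightarrow K$ whose circuits have height at most $m$, where $m\geq2$. Its \emph{block} contains the gates of these circuits, which share only input gates. The gates of $K_1,\dots,K_n$, including their input gates, are the \emph{body gates}. Let $d$ be the largest height of $K_1,\dots,K_n$.

The block has an \emph{output gate} $o$, which is not a body gate and which we specify later. The only non-zero row of $\mathbf B_r$ is row $o$, the mean of the unit vectors of $K_1,\dots,K_n$. The block thus predicts $(a,r,b)$ iff $\alpha\leq\beta$ for all $\xi$, where
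\[
\alpha=\frac1n\sum_{q=1}^n\mathbf z_a^{(m)}(K_q),\qquad\beta=\mathbf z_b^{(m)}(o).
\]
Let $\Pi$ be the product of $n$ and the sizes of all conjunctions in $K_1,\dots,K_n$. Put $\omega=1-1/\Pi$. Since $\alpha$ is a multiple of $1/\Pi$, either $\alpha=1$ or $\alpha\leq\omega$. For a body gate $g$, let $\omega_g=\omega$ if $g$ is an input gate, and $\omega_g=1$ otherwise.

For each body gate $g$, the block also contains \emph{probes} $g_1,\dots,g_{m-1}$. For every $s\in\Sigma_{\eq}$ we set $\mathbf B_s(g_1,g)=\omega_g$ and $\mathbf B_s(g_{t+1},g_t)=1$. Then:
\begin{description}
\item[(P1)] $\mathbf z_f^{(t)}(g_t)\geq\omega_g\,\xi_e(g)$ for all $e\in N_t(f)$.
\item[(P2)] If $\xi$ is clean, then $\mathbf z_f^{(t)}(g_t)\leq\omega<1$.
\end{description}
For (P1), pad a path from $e$ to $f$ with $\eq$-loops to length $t$. For (P2), induction shows that for clean $\xi$ the value equals $\omega_g\max_{e\in N_t(f)}\xi_e(g)$. This is 0 unless $g$ is an input gate.

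\begin{lemma}\label{lBlock}
Fix $\G$, $a$ and $b$.
\begin{description}
\item[(A)] Suppose that, for clean $\xi$, $\beta=1$ implies $b\in V(K)$. If the block predicts $(a,r,b)$, then the implication holds.
\item[(B)] Suppose that, for all $\xi$, we have $\beta=1$ if $b\in V(K)$, and $\beta\geq\omega_g\xi_e(g)$ for all body gates $g$ and $e\in N_d(a)$. If the implication holds, then the block predicts $(a,r,b)$.
\end{description}
\end{lemma}
\begin{proof}
(A) Given $V$ with $a\in V(K_1\wedge\dots\wedge K_n)$, take the clean initialisation for $V$. By Lemma~\ref{lCircuit}(i), $\alpha=1$. Hence $\beta=1$ and $b\in V(K)$.

(B) Let $\alpha>0$. By Lemma~\ref{lCircuit}(iii), some body gate has a 1-bit in $N_d(a)$. If a non-input body gate has one, then $\beta=1$. Otherwise $\beta\geq\omega$, and only the case $\alpha=1$ remains. Switching off all non-input bits now changes neither $\alpha$ nor $V$. By Lemma~\ref{lCircuit}(ii), $a\in V(K_q)$ for all $q$. The implication gives $b\in V(K)$, so $\beta=1$.
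\end{proof}

Call a model \emph{separated} if it has a set of gates $A$ such that all $\Sigma_{\eq}$-wires into $A$ start in $A$, and all $r$-wires start in $A$ and end outside $A$.

\begin{lemma}\label{lLower}
For every guarded set $\Phi$ of tree dependencies and all sufficiently large $m$, some separated soft model with $m$ layers has the predictor defined by $\Phi$. The model is hard if $\Phi$ consists of path dependencies.
\end{lemma}
\begin{proof}
If $\Phi$ is empty, take all matrices to be zero. Otherwise let $\gamma$ be the depth of a guard in $\Phi$.

We first rewrite each $T\Rightarrow C$ in $\Phi$. By distributivity, $C$ is a conjunction of clauses. Each clause is a disjunction of variables and of terms $\Dm_sD$ in which $D$ has no $\vee$ or $\bot$. We treat the clauses as separate implications.

If a clause has several variables $x_i$ as disjuncts, replace these disjuncts by one fresh variable $y$, and replace each such $x_i$ in $T$ by $x_i\wedge y$. The old implication gives the new one by intersecting each $V(x_i)$ with $V(y)$. The new one gives the old one by taking $V(y)=\bigcup_iV(x_i)$.

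Now write $D\wedge D'$ as $\Dm_{\eq}(D\wedge D')$, and $\Dm_sD\vee C'$ as $\Dm_sD\vee\Dm_{\eq}C'$. Each implication takes the form $K_1\Rightarrow K$ for circuits $K_1$ and $K$. For path dependencies, no conjunction is introduced.

Consider the block of such an implication, with body gates $g^1,\dots,g^p$. Let $m$ exceed $p+\gamma+d$ plus the height of $K$. Add gates $o_1,\dots,o_p$, and put $o=o_1$ and $o_{p+1}=K$. For $q\leq p$, give $o_q$ an $\eq$-wire from $o_{q+1}$ and, for every $s\in\Sigma$, an $s$-wire from the probe $g^q_{m-q}$. All these wires have weight 1. Unfolding \eqref{eGNN} shows that $\beta$ is the maximum of the values
\[
\xi_b(o_q),\qquad\mathbf z_b^{(m-p)}(K),\qquad\mathbf z_f^{(m-q)}(g^q_{m-q}),
\]
where $q\leq p$, and $f$ ranges over the entities with a $\Sigma$-edge to $b$.

By (P2) and Lemma~\ref{lCircuit}(ii), the hypothesis of (A) always holds. Now suppose that $\Phi$ holds for $(a,b)$ with $a\neq b$. Evaluating the guard at $\{a\}$ shows that $a\in N_\gamma(b)$. So some $f$ with a $\Sigma$-edge to $b$ has $a\in N_\gamma(f)$. Then $N_d(a)\subseteq N_{m-q}(f)$ for all $q\leq p$, and (P1) and Lemma~\ref{lCircuit}(i) give the hypothesis of (B).

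The disjoint union of all blocks therefore has the required predictor. It is separated, with $A$ the set of body gates. Without conjunctions we have $\omega=0$, so all entries are 0 or 1.
\end{proof}

\subsection{Softmax Models}
\begin{lemma}\label{lSoftmax}
A softmax model with $m$ layers predicts $(a,r,b)$ only if $N_m(a)\subseteq N_m(b)$. For every separated soft model $\mathcal M$ with $m$ layers, there is a softmax model with $m$ layers that predicts $(a,r,b)$ iff $\mathcal M$ does and $N_m(a)\subseteq N_m(b)$. It is computable for rational entries.
\end{lemma}
\begin{proof}
For the first claim, a single 1-bit at an entity of $N_m(a)\setminus N_m(b)$ makes $\mathbf B_r\mathbf z_a^{(m)}$ positive and leaves $\mathbf z_b^{(m)}=0$.

For the second, let $\Delta$ be the least distance between distinct elements of the set $W_{m+1}$ from Lemma~\ref{lUpper}. Choose a rational $\sigma$ with $0<\sigma<\Delta/(3m+1)$, and let $\kappa=\sigma/(2\ell)$. Choose a rational $\varepsilon\in(0,\kappa]$ with $m\ell\varepsilon+\varepsilon^m\leq\sigma\kappa^m$. For $s\in\Sigma_{\eq}$, define
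\begin{align*}
\mathbf B'_s(i,j)&=(1-\sigma)\mathbf B_s(i,j)+\begin{cases}\varepsilon&\text{if }i\in A\\\kappa&\text{if }i\notin A\end{cases}\\
\mathbf B'_r(i,j)&=(1-\sigma)^{m+1}\mathbf B_r(i,j)+\varepsilon^m/\ell.
\end{align*}
All entries are positive and all row sums are at most $1-\sigma/2$. Write $\mathbf z$ and $\mathbf z'$ for the values of the two models in layer $m$. Induction over the layers gives
\[
(1-\sigma)^m\mathbf z_e(i)\leq\mathbf z'_e(i)\leq\mathbf z_e(i)+m\sigma.
\]
For $i\in A$, separation also gives $\mathbf z'_e(i)\leq\mathbf z_e(i)+m\ell\varepsilon$.

Suppose $\mathcal M$ does not predict the triple. Then some row is violated by at least $\Delta$ for some $\xi$. In the new model, the left-hand side drops by at most $(2m+1)\sigma$ and the right-hand side grows by at most $m\sigma$. The violation persists.

Suppose $\mathcal M$ predicts the triple and $N_m(a)\subseteq N_m(b)$. If there is no 1-bit in $N_m(a)$, then $\mathbf z'_a=0$. Otherwise such a bit can enter any gate $i$ in one step and stay in that gate until it reaches $b$. Hence $\mathbf z'_b(i)\geq\varepsilon^m$ for all $i$, and $\mathbf z'_b(i)\geq\kappa^m$ for $i\notin A$. For $i\in A$ we have $(\mathbf B'_r\mathbf z'_a)(i)\leq\varepsilon^m$, as required. For $i\notin A$,
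\begin{align*}
(\mathbf B'_r\mathbf z'_a)(i)&\leq(1-\sigma)^{m+1}\mathbf z_b(i)+m\ell\varepsilon+\varepsilon^m\\
&\leq(1-\sigma)\mathbf z'_b(i)+\sigma\kappa^m\leq\mathbf z'_b(i).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pMain}]
Items 1 and 2 follow from Lemmas~\ref{lUpper} and~\ref{lLower}. Item 3 and the final claim follow by adding Lemma~\ref{lSoftmax}, since $N_d(a)\subseteq N_d(b)$ implies $N_m(a)\subseteq N_m(b)$ for all $m\geq d$.
\end{proof}

\section{Monotonic Reasoning at Fixed Depth}
\begin{proof}[Proof of Proposition~\ref{pStable}]
A conjunction of guards is equivalent to a guard. By Lemma~\ref{lUpper}, it thus suffices to treat one dependency $T\Rightarrow C$.

View $T$ as a tree with one edge per diamond, directed towards its root $n_0$. Let $\G_T$ be $\G$ with a fresh copy of this tree attached by identifying $n_0$ with $a$, adding inverse edges if required. Let $V_T$ map each variable to the node where it occurs.

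The dependency holds in all extensions of $\G$ iff $b\in V_T(C)$ in $\G_T$. The condition is necessary because $\G_T$ is an extension. For sufficiency, let $a\in V(T)$ in some $\G'\supseteq\G$. The match gives a homomorphism $\G_T\to\G'$ that fixes $\G$ and maps each $V_T(y)$ into $V(y)$. Hence $b\in V(C)$.

It remains to express $b\in V_T(C)$ as a guard. For each subterm $D$ of $C$ and node $n$ of the tree, define a term $D_n$ in a single variable $x$. For a variable $y$, let $y_n=x$ if $y$ occurs at $n$, and $y_n=\bot$ otherwise. The translation commutes with $\bot$, $\wedge$ and $\vee$. Finally, let
\[
(\Dm_sD)_n=x\wedge\bigvee\{D_{n'}\mid(n',s,n)\text{ is an edge of the copy}\},
\]
with $\Dm_sD_{n_0}$ added as a top-level disjunct if $n=n_0$. Evaluate these terms in $\G$ under $x\mapsto\{a\}$. By induction on $D$, an entity of $\G$ lies in $V_T(D)$ iff it satisfies $D_{n_0}$, and a node $n\neq n_0$ lies in $V_T(D)$ iff $a$ satisfies $D_n$. The required guard is $x\Rightarrow C_{n_0}$.

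A monotonic predictor coincides with the predictor of this guard. Conversely, guards are monotonic, and Lemma~\ref{lLower} realises each of them.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pBounded}]
The \emph{product graph} has an arc from $(e,j)$ to $(f,i)$ whenever $(e,s,f)\in\G$ and there is an $s$-wire from $j$ to $i$. We have $\mathbf z_f^{(t)}(i)>0$ iff $(f,i)$ is reachable from a 1-bit by at most $t$ arcs. The word \emph{spelled} by a walk is its sequence of labels, omitting $\eq$. Clearly (i) implies (ii).

\emph{(ii) implies (iii).} For a head $r$ we have $\mathbf B_r\neq0$, as otherwise all $r$-triples would be predicted. Take an $r$-wire from $j$ to $i$ and a rule with head $r$. Let $\G$ be a simple path from $a$ to $b$ spelling the body, and switch on only $(a,j)$. Since $(a,r,b)$ is predicted, some walk of wires from $j$ to $i$ spells the body. By induction, every $w$ with $r\leadsto w$ is spelled by a walk of wires.

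Suppose $r\leadsto usv$ with $s\in Q$ and $|u|\geq m$. Then $r$ is a head, so some walk spelling $u$ ends at the source of an $s$-wire. Let $\G$ be a simple path spelling $us$, with last edge $(a,s,b)$. Let $S$ be the set of all $(a,j)$ such that $j$ is the source of an $s$-wire.

Some vertex at the first entity of the path has a finite distance to $S$, and this distance is at least $m$. So some vertex has distance exactly $m$ to $S$. Switch on only that vertex. Then $\mathbf B_s\mathbf z_a^{(m)}\neq0$. Every walk from the vertex to $b$ passes through $S$ and takes a further arc, so $\mathbf z_b^{(m)}=0$. The input triple $(a,s,b)$ is not predicted, a contradiction.

\emph{(iii) implies (i).} Let $p\geq1$ bound the lengths of the bodies. Let $U$ be the set of words of length less than $\lambda+p$ that are prefixes of some $w$ with $r\leadsto w$, $r\in\Sigma$. It contains $\Sigma$ and the empty word $\epsilon$. For $u,u'\in U$, draw an $s$-edge from $u$ to $u'$ if $us\in U$ and $u'\leadsto us$. This graph has three properties.
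\begin{enumerate}
\item[(a)] If a walk from $\epsilon$ to $u$ spells $w$, then $u\leadsto w$. This follows by induction on the walk.
\item[(b)] If there is an $s$-edge from $u$ to $u'$ and $s\leadsto w$, then some walk from $u$ to $u'$ spells $w$. By induction it suffices to consider a body $w=s_1\dots s_q$ with head $s$. Then $|u|<\lambda$, so all words $us_1\dots s_i$ lie in $U$. Take the walk $u,us_1,\dots,us_1\dots s_{q-1},u'$.
\item[(c)] A walk ending at the source $u$ of an $s$-edge with $s\in Q$ has fewer than $\lambda$ edges. Indeed, every vertex is reachable from $\epsilon$, so we can extend the walk to start there. It then spells some $w$ with $u\leadsto w$, and left-boundedness gives $|w|<\lambda$.
\end{enumerate}
Take $U\times U$ as the set of gates. For each $u$, join the gates $(u,\cdot)$ in a cycle of $\eq$-wires. Turn each $s$-edge from $u$ to $u'$ into an $s$-wire from $(u,\epsilon)$ to $(u',u)$. This is a cyclic variant of the $\eq$-chains of \citet{PSS}. With all weights 1, the model is hard. A walk of $q$ edges from $u$ to $u'$ yields a walk of fewer than $(q+1)|U|$ wires from any gate $(u,\cdot)$ to any gate $(u',\cdot)$, spelling the same word. Let $m=(\lambda+np)|U|$.

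Let $r\in Q$ and $\Pp\cup\G\models_n(a,r,b)$. Then some path from $a$ to $b$ spells a word $w$ with $r\leadsto w$ and $|w|\leq np$. Consider an $r$-wire from $j$ to $i$ with $\mathbf z_a^{(m)}(j)=1$. By (c), a 1-bit reaches $(a,j)$ using fewer than $\lambda$ arcs labelled in $\Sigma$. By (b), it reaches $(b,i)$ using at most $np$ more such arcs, and hence within $m$ arcs in total. So $\mathbf z_b^{(m)}(i)=1$, and the triple is predicted.

Conversely, let $(a,r,b)$ be predicted. Consider the $r$-wire from $(\epsilon,\epsilon)$ to $(r,\epsilon)$, and switch on only its source at $a$. This bit must reach its target at $b$. By (a), some path from $a$ to $b$ spells a word $w$ with $r\leadsto w$, so the triple is entailed.
\end{proof}

\section{Verifying Models}\label{aVerify}
We use two known results. First, finite satisfiability is decidable for monadic and for two-variable first-order logic, both with equality \citep{BGG,GKV}. Second, a \emph{tile system} is a finite set $\mathcal T$ with relations $\mathcal H,\mathcal V\subseteq\mathcal T^2$, which list the permitted horizontal and vertical neighbours. No decidable set contains all systems that tile some torus $\mathbb Z_n^2$ and excludes all systems that do not tile $\mathbb N^2$ (\citealp{GK}; see \citealp[Section~3.1]{BGG}).

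\begin{proof}[Proof of Proposition~\ref{pVerify}]
\emph{Decidability.} Compute the dependencies of Lemma~\ref{lUpper}, and read them as first-order formulas using Lemma~\ref{lSahl}.

A path dependency says that every entity with a path of a given type to $a$ has a path of one of finitely many types to $b$. If we mark $a$ and $b$ by singleton predicates, two variables suffice for this, and for closure under inverses.

Dependencies of depth at most 1 only use equalities and atoms $s(X,a)$ and $s(X,b)$, which we treat as unary predicates. Closure under inverses constrains these predicates only at $a$ and $b$, so it is expressible in monadic logic.

In both cases, non-emptiness and non-equivalence are finite satisfiability problems. So is non-monotonicity, using two copies of $\Sigma$, the first included in the second. One domain suffices for both KGs, because isolated entities do not affect dependencies.

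\emph{Undecidability.} Given a tile system, take relations $s,h,v,u$ and $c_t$ for $t\in\mathcal T$, with their inverses. Let $\Phi$ consist of the following dependencies, for all $t\in\mathcal T$ and, in \eqref{d6}, all $t'\neq t$. It also contains copies of \eqref{d3} and \eqref{d7} with $v,\mathcal V$ in place of $h,\mathcal H$.
\begin{align}
x&\Rightarrow\Dm_sx\label{d1}\\
x\wedge\Dm_{\bar s}\Dm_sy&\Rightarrow\Dm_s(x\wedge\Dm_sy)\label{d2}\\
\Dm_sx&\Rightarrow\Dm_s\Dm_hx\label{d3}\\
\Dm_s(\Dm_{\bar h}x\wedge\Dm_{\bar v}y)&\Rightarrow\Dm_s(\Dm_vx\wedge\Dm_hy)\label{d4}\\
\Dm_sx&\Rightarrow\Dm_s\big(x\wedge\textstyle\bigvee_{t'\in\mathcal T}\Dm_{c_{t'}}x\big)\label{d5}\\
\Dm_s(\Dm_{c_t}x\wedge\Dm_{c_{t'}}y)&\Rightarrow\bot\label{d6}\\
\Dm_s(\Dm_{c_t}x\wedge\Dm_{\bar h}y)&\Rightarrow\Dm_s\big(y\wedge\textstyle\bigvee_{t':(t,t')\in\mathcal H}\Dm_{c_{t'}}y\big)\label{d7}\\
\Dm_ux&\Rightarrow\bot\label{d8}
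\end{align}

Suppose $\Phi$ holds for $(a,b)$, and let $S$ be the set of $s$-predecessors of $a$. By \eqref{d1}, $\G$ contains $(a,s,b)$ and hence $(b,\bar s,a)$. By \eqref{d2}, all $s$-predecessors of $b$ lie in $S$. In particular, $a\in S$.

By \eqref{d3}, each $e\in S$ has an $h$-successor and a $v$-successor in $S$. By \eqref{d4}, any two such successors are completed to a square by an element of $S$. We can thus map the grid $\mathbb N^2$ homomorphically into $S$, starting with the two axes. By \eqref{d5} and \eqref{d6}, each element of $S$ has incoming $c_t$-edges for exactly one $t$. By \eqref{d7}, these tiles form a tiling of $\mathbb N^2$.

Conversely, take a tiled torus, where we may assume $n\geq2$. Let $h$ and $v$ be its successor relations, let $s$ hold between all pairs, and let $u$ be empty. Put a $c_t$-loop at each point with tile $t$. Then $\Phi$ holds for all $(a,b)$.

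Now fix $m\geq2$. Each left-hand side in $\Phi$ is a conjunction of circuits of height at most 2. Each right-hand side is a non-variable circuit $K$ of height at most 2. In the corresponding block, let $o$ be the gate $K$ itself. For each body gate $g$, introduce a fresh relation $s_g$ with its inverse, and add an $s_g$-wire of weight 1 from $g_{m-1}$ to $o$. Then $\beta$ is the maximum of its value without these wires and the values $\mathbf z_f^{(m-1)}(g_{m-1})$ with $(f,s_g,b)\in\G$.

By (P2) and Lemma~\ref{lCircuit}, the hypothesis of Lemma~\ref{lBlock}(A) holds on every KG. By (P1) and Lemma~\ref{lCircuit}, the hypothesis of (B) holds whenever each $s_g$ relates all pairs of entities. The union of the blocks is separated, so Lemma~\ref{lSoftmax} turns it into a softmax model $\mathcal M$ with $m$ layers.

If the system does not tile $\mathbb N^2$, the predictor of $\mathcal M$ is empty, and hence monotonic. If it tiles a torus, extend the KG above by letting each $s_g$ relate all pairs. Since $N_m(b)=\E$, the model predicts $(a,r,b)$ there. Adding a $u$-edge into $a$ violates \eqref{d8} and retracts the prediction. Deciding emptiness or monotonicity would therefore separate the two classes of tile systems.

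For equivalence, take the hard model with two gates whose only wire is an $r$-wire between them. It is separated and predicts nothing. Lemma~\ref{lSoftmax} turns it into a softmax model with $m$ layers and an empty predictor, which we compare with $\mathcal M$.
\end{proof}

\end{document}
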